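# Convex Envelopes of Multilinear Functions with No Easy Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of a multilinear function on the unit hypercube is the maximum of finitely many affine functions, its elements. Rikun gave a formula which often produces some elements, and a three-variable example for which it produces none. We show that, unless P = NP, no polynomial-time algorithm produces even one element for every multilinear function of degree three, although the algorithm may choose the element. The same holds for underestimates which are tight only up to a fixed constant, in a sense defined below. This relaxed problem, with constant 8, is polynomially solvable for bilinear functions. We also give a bilinear function of $3m$ variables whose envelope consists of $6m^2$ explicit elements. Each of them needs reformulation-linearization certificates of degree $\Omega(m)$ and sum-of-squares certificates of degree $\Omega(\sqrt m)$. Finally, a linear relaxation which is independent of the function and implies at least one element for every bilinear function must have exponential size.

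**Key words:** Convex envelope, multilinear function, linearization, computational complexity, sum of squares, global optimization.

## Introduction

Linear underestimates of multilinear functions are a basic tool of global optimization. Let $f$ be multilinear on $U^n=[0,1]^n$, and let $\operatorname{conv}f$ be its convex envelope. The envelope is polyhedral and is determined by the values at the vertices [16]:

$$\operatorname{conv}f(x)=\min\Big\{\sum_{v\in\{0,1\}^n}\lambda_vf(v)\ \Big|\ \sum\lambda_vv=x,\ \sum\lambda_v=1,\ \lambda\ge0\Big\}.\tag{1}$$

As in [16], an *element* is an affine function which coincides with $\operatorname{conv}f$ on a nonempty open set. By an *underestimate* we mean an affine function $\ell$ with $\ell\le f$ on $U^n$, or equivalently at the vertices.

Rikun [16, Theorem 2.1] proved that the tangent affine function $L_\xi$ of $f$ at a vertex $\xi$ is an element whenever it is an underestimate. He asked whether some element always arises in this way, and answered in the negative with the function

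$$x_1x_2+x_2x_3-x_1x_3\tag{2}$$

[16, Remark 2.2]. This example defeats only one formula, since the standard term-by-term linearization gives its whole envelope. One may therefore still hope for a better formula, or an efficient algorithm, which always gives *some* element.

Envelopes are now known for many structured classes of functions [9, 17, 19, 20]. The known negative results do not exclude this hope:

- Finding the whole envelope is NP-hard (see [5, 16]), and so is evaluating it at a prescribed point [2].
- The standard linearization of a bilinear function can have a gap $\Omega(\sqrt n)$ times that of the envelopes at some point [4].
- Linear or semidefinite relaxations which give all elements for all bilinear functions have superpolynomial size [6, 11, 15].

These results concern the worst point or the worst element. The distinction is visible in another example from [16],

$$\varphi(x)=\sum_{i<j}x_ix_j.\tag{3}$$

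Most elements of $\operatorname{conv}\varphi$ need sum-of-squares certificates of high degree [8, 14], but the first and the last are given by Rikun's formula.

We prove lower bounds which hold for *every* element of an envelope. To our knowledge, no such complexity bounds were known. The paper treats two subjects.

1. *The complexity of finding one element.* For functions of degree three this problem is NP-hard, even in an approximate form. Unless NP = coNP, there are such functions for which no element has a short proof of validity in a given proof system. For the approximate problem, with a constant of at least 8, degree three is the exact threshold if P ≠ NP.
2. *An explicit bilinear example.* Combining (2) and (3) gives a function with a closed-form envelope. We prove unconditional lower bounds on the certificates of all its elements, and on the size of function-independent linear relaxations.

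We do not determine whether finding one exact element is NP-hard for bilinear functions.

## 1. Complexity of Finding One Element of the Convex Envelope

Functions are given by lists of monomials with rational coefficients. Put $\operatorname{osc}f=\max_{U^n}f-\min_{U^n}f$.

DEFINITION 1.1. The *defect* of an underestimate $\ell$ of $f$ is

$$\Delta(\ell)=\sum_{i=1}^n\sum_{b\in\{0,1\}}\min\{f(x)-\ell(x)\mid x\in\{0,1\}^n,\ x_i=b\}.$$

The underestimate is *$K$-tight* if $\Delta(\ell)\le K\operatorname{osc}f$.

LEMMA 1.1. *If an underestimate $\ell$ equals $\operatorname{conv}f$ at an interior point of $U^n$, then $\Delta(\ell)=0$. In particular, every element has defect zero.*

*Proof.* Take an optimal $\lambda$ in (1) at this point. Then $\sum\lambda_v(f-\ell)(v)=0$, so $f-\ell$ vanishes on the support of $\lambda$. Since the point is interior, every coordinate takes both values on this support. □

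THEOREM 1.1. *Fix an integer $K\ge1$. A Boolean formula can be transformed in polynomial time into a multilinear function $f$ of degree three with the following properties.*

*(i) If the formula is satisfiable, then $\min_{U^n}f<-2K-17$.*

*(ii) If it is unsatisfiable, then every $K$-tight underestimate of $f$ is at least $-2K-17$ on all of $U^n$.*

By a *proof system* we mean a polynomial-time verifier which accepts a triple $(f,\ell,\text{proof})$ only if $\ell$ is an underestimate of $f$.

COROLLARY 1.1. *Fix $K\ge1$.*

*(a) Unless P = NP, no polynomial-time algorithm finds a $K$-tight underestimate for every multilinear function of degree three. In particular, none always finds an element.*

*(b) Unless NP = coNP, for every proof system and every polynomial $p$ there is a multilinear $f$ of degree three such that no $K$-tight underestimate, together with an accepted proof, has length at most $p(\operatorname{size}f)$.*

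*Proof.* The minimum of an affine function on $U^n$ is easy to compute. For a $K$-tight underestimate of the function in Theorem 1.1, comparing this minimum with $-2K-17$ decides satisfiability. This proves (a). An underestimate with minimum at least $-2K-17$, together with an accepted proof, certifies unsatisfiability. If (b) failed, such certificates of polynomial length would always exist. This last argument follows Karp and Papadimitriou [12]. □

We now prepare the proof of Theorem 1.1. It is not enough to take a function whose minimum is hard to approximate, because a function with small values can have very steep elements. We first construct a special trilinear form. We then add copies of (3), which keep the contact points of an underestimate close together and so bound its slope.

We start from Håstad's theorem [10] on systems of equations $a(p_1)a(p_2)a(p_3)=\sigma$, each in three distinct variables with values $\pm1$. For every fixed $\delta_0>0$, a formula can be transformed in polynomial time into such a system. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\delta_0$ of the equations. Otherwise no assignment satisfies more than $1/2+\delta_0$ of them.

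Let $e=(p_1,p_2,p_3,\sigma)$ be a random equation with its variables in random order. Define the symmetric trilinear form

$$\Lambda(a,b,c)=\mathbb E_e\,\sigma\,a(p_1)b(p_2)c(p_3).$$

The function $\Lambda(a,a,a)$ is odd and multilinear. Hence, in the unsatisfiable case, $|\Lambda(a,a,a)|\le2\delta_0$ whenever $|a|\le1$. The polarization identity loses a factor of at most $3^3/3!$. Taking $\delta_0=\delta/9$, we obtain in this case

$$|\Lambda(a,b,c)|\le\delta\quad\text{whenever }|a|,|b|,|c|\le1.\tag{4}$$

Regard $H=\{0,1,2,3\}$ as a group under bitwise addition $\oplus$. For an equation $e$ put $p_0=*$, a new symbol, and $\sigma_0=\sigma_1=\sigma_2=1$, $\sigma_3=\sigma$. Let $\nu$ be the distribution of $p_h$ for random $e$ and uniform $h\in H$.

DEFINITION 1.2. A *trial* produces $(v,i,j,\omega,\chi)$ in one of three ways, each with probability $1/3$.

- Type E: $v$ is a random equation; $i,j\in H$ are uniform and independent; $\omega=p_{i\oplus j}$ and $\chi=\sigma_{i\oplus j}$.
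- Type Y: $v$ is the symbol Y; $i=\omega$ has distribution $\nu$; $j=0$ and $\chi=1$.
- Type Z: $v$ is the symbol Z; $j=\omega$ has distribution $\nu$; $i=0$ and $\chi=1$.

Perform $k$ independent trials. From now on $v,i,j,\omega$ denote the resulting $k$-tuples, and $\chi$ is the product of the $k$ signs. For functions $w,y,z$ with values in $[-1,1]$ put

$$T(w,y,z)=\mathbb E\,[\chi\,w(\omega)\,y(v,i)\,z(v,j)].\tag{5}$$

Type E is a form of the Hadamard-code test for tuples of linear equations (compare [13]). Types Y and Z serve to give the conditional estimate (8) below.

Given $v$, the tuples $i$ and $j$ are independent. Both $\omega$ and $\chi$ are functions of $(v,i,j)$, and $\omega$ has distribution $\nu^k$. Let $Y(v)$ and $Z(v)$ be the sets of trials of types Y and Z. Define an operator between the conditional $L^2$ spaces of $j$ and of $i$ by

$$(M_v[w]\psi)(i)=\mathbb E\,[\chi\,w(\omega)\,\psi(j)\mid v,i].$$

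The values of $\omega$, of $(v,i)$ and of $(v,j)$ that have positive probability form three disjoint families of *nodes*. Let $\mu_u$ be the probability of node $u$, so that $\sum_u\mu_u=3$. We regard $X=(w,y,z)$ as a vector indexed by the nodes and put

$$\Phi_u(X)=\mu_u^{-1}\,\partial T/\partial X_u .$$

Then $|\Phi_u|\le1$, and $\Phi_u$ does not depend on $X_u$. Explicitly, with $z_v=z(v,\cdot)$,

$$\Phi_\omega(X)=\mathbb E\,[\chi\,y(v,i)z(v,j)\mid\omega],\qquad \Phi_{(v,i)}(X)=(M_v[w]z_v)(i),\tag{6}$$

and symmetrically for $(v,j)$.

LEMMA 1.2. *In the satisfiable case $T(X)\ge1-2k\delta$ for some $X$ with entries $\pm1$. In the unsatisfiable case, put $\eta_t=(\delta+(7/8)^t)^{1/4}$. Then every $X=(w,y,z)$ with entries in $[-1,1]$ satisfies*

$$|T(X)|\le\mathbb E_v\|M_v[w]\|\le\eta_k.\tag{7}$$

*In this case we also have, for every set $R$ of trials and all fixed values of $\omega$ outside $R$,*

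$$\mathbb E_{\omega_R\sim\nu^R}\,|\Phi_\omega(X)|\le\eta_{|R|}.\tag{8}$$

*Proof.* Let $a$ satisfy a fraction at least $1-\delta$ of the equations, and put $a(*)=1$. For a single trial take $w=a(\omega)$. Take $(y,z)$ equal to $(\sigma_ia(p_i),\sigma_ja(p_j))$, $(a(i),1)$ or $(1,a(j))$ for types E, Y or Z respectively. For a satisfied equation, $h\mapsto\sigma_ha(p_h)$ is a character of $H$. Thus $\chi wyz=1$ unless $v$ is a violated equation. Taking products over the $k$ trials proves the first assertion.

The first inequality in (7) follows from the Cauchy–Schwarz inequality. For the second we use the standard four-cycle bound (see [7]). Write $M(i,j)=\chi w(\omega)$ for the kernel of $M_v[w]$, and let $i',j'$ be independent copies of $i,j$ given $v$. Then

$$\mathbb E_v\|M_v[w]\|^4\le\mathbb E\,[M(i,j)M(i,j')M(i',j)M(i',j')].\tag{9}$$

Call trial $r$ *spread* if it has type E and $i_r\oplus i'_r$, $j_r\oplus j'_r$ are distinct and nonzero. These events are independent, each with probability $\frac13\cdot\frac38=\frac18$.

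Suppose that some trial is spread, and let $r$ be the first. Condition on all types, on $i,i',j,j'$, and on all components of $v$ except $v_r$. Then $v_r$ is still a random equation. The four sums $i_r\oplus j_r,\dots,i'_r\oplus j'_r$ run through $H$. The factor of (9) with sum $h$ is $\sigma_h$ times a function of $p_h$ bounded by 1. By (4), the conditional expectation is at most $\delta$. Hence (9) is at most $\delta+(7/8)^k$, and Jensen's inequality gives (7).

For (8), let $w'(\omega_R)$ be the sign of $\Phi_\omega(X)$, with the other components of $\omega$ fixed. The left side of (8) is the expectation of $\chi\,w'(\omega_R)y(v,i)z(v,j)$ given these components. Condition further on the complete outcomes of the trials outside $R$. Up to sign, what remains is a value of the form (5) for $|R|$ trials. Apply (7) with $|R|$ in place of $k$. □

We now choose the constants. Put

$$B=4K+40,\qquad\beta=2B,\qquad\varepsilon=1/(30\beta^4).$$

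Choose $k$ with $(23/24)^k\le\varepsilon^4/2$, and then $\delta=\min\{\varepsilon^4/2,\ 1/(4k)\}$. Since $\mathbb E\,(7/8)^{|Y(v)|}=(23/24)^k$, Jensen's inequality gives

$$\eta_k\le\varepsilon,\qquad\mathbb E\,\eta_{|Y(v)|}=\mathbb E\,\eta_{|Z(v)|}\le\varepsilon.\tag{10}$$

Finally, put $\tau=\varepsilon^2\min_u\mu_u/12$ and $m=\lceil2KB/\tau\rceil$.

It is convenient to use the coordinates $s=2x-1$. Give each node $u$ a block of variables $s_{u,1},\dots,s_{u,m}$, and let $X_u(s)$ be their mean. Let $f$ be the multilinear function whose values at the vertices are

$$f(s)=\frac12\sum_u\mu_uX_u(s)^2-B\,T(X(s)).\tag{11}$$

It is obtained by replacing each $s_{u,a}^2$ by 1, and it has degree three. Up to affine terms, the first sum is a positive combination of the functions (3) of the blocks. Since $k$ is a constant, the number of nodes, $1/\min\mu_u$ and $m$ are polynomially bounded. So $f$ can be written down in polynomial time.

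For an underestimate $\ell$ of $f$, put $g=f-\ell$. Let $S$ be the set of vertices at which $g\le\tau$.

LEMMA 1.3. *Let $s,s'\in S$, $X=X(s)$ and $X'=X(s')$. For every node $u$,*

$$|X_u-X'_u|\le\beta\,|\Phi_u(X)-\Phi_u(X')|+\varepsilon.\tag{12}$$

*Proof.* We may assume that $D=X_u-X'_u\ge\varepsilon$. Write $D=2d/m$ with $d$ an integer. Since $m\ge4/\varepsilon$, we have $d\ge2$. Block $u$ has at least $d$ positions where $s=1$ and $s'=-1$. Exchange the entries of $s$ and $s'$ in $\lfloor d/2\rfloor$ of them. This lowers $X_u$ and raises $X'_u$ by the same amount $\kappa\in[D/3,D/2]$, and it preserves $\ell(s)+\ell(s')$. Since $g\ge0$ at the two new vertices,

$$0\le2\tau+\mu_u\kappa\big[-(D-\kappa)+B(\Phi_u(X)-\Phi_u(X'))\big].$$

Here $D-\kappa\ge D/2$ and $2\tau/(\mu_u\kappa)\le\varepsilon/2$. This gives (12). □

LEMMA 1.4. *In the unsatisfiable case, if $S$ is nonempty, then*

$$B\sum_u\mu_u\max_{s\in S}|\Phi_u(X(s))|\le1.\tag{13}$$

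The maximum here is inside the sum, so (13) does not follow from (7) alone.

*Proof.* Fix $s^*\in S$ and write $X^*=X(s^*)=(w^*,y^*,z^*)$. Put

$$\gamma_v=\|M_v[w^*]\|+\eta_{|Y(v)|}+\eta_{|Z(v)|}+\varepsilon.$$

By (7) and (10), $\mathbb E\gamma_v\le4\varepsilon$. Now take any $s\in S$ and write $X=X(s)=(w,y,z)$. By (12),

$$|w(\omega)-w^*(\omega)|\le\beta\big(|\Phi_\omega(X)|+|\Phi_\omega(X^*)|\big)+\varepsilon.$$

Fix $(v,i)$, and condition also on the components of $j$ outside $Z(v)$. This fixes $\omega$ outside $Z(v)$, while its other components remain independent with distribution $\nu$. So (8) gives, for *every* node $(v,i)$,

$$\mathbb E\big[\,|w(\omega)-w^*(\omega)|\ \big|\ v,i\big]\le2\beta\eta_{|Z(v)|}+\varepsilon\le2\beta\gamma_v.$$

Together with (6), this yields

$$|\Phi_{(v,i)}(X)-\Phi_{(v,i)}(X^*)|\le\big|\big(M_v[w^*](z_v-z^*_v)\big)(i)\big|+2\beta\gamma_v.\tag{14}$$

Since $\|z_v-z_v^*\|_2\le2$, the first term on the right has $L^2$ norm at most $2\gamma_v$ as a function of $i$. Using (12) and $\beta\ge80$, we get

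$$\|y_v-y_v^*\|_2\le\beta(2+2\beta)\gamma_v+\varepsilon\le3\beta^2\gamma_v.$$

By symmetry, $\|z_v-z_v^*\|_2\le3\beta^2\gamma_v$ as well.

The kernel of $M_v[w^*]$ is bounded by 1. Hence the first term on the right of (14) is at most $\|z_v-z^*_v\|_2$ for every $i$. A second application of (14) and (12) gives the pointwise bounds

$$|\Phi_{(v,i)}(X)-\Phi_{(v,i)}(X^*)|\le4\beta^2\gamma_v,\qquad|y(v,i)-y^*(v,i)|\le5\beta^3\gamma_v.$$

The same bounds hold for the nodes $(v,j)$ and the function $z$. By (6) it follows that

$$|\Phi_\omega(X)-\Phi_\omega(X^*)|\le10\beta^3\,\mathbb E[\gamma_v\mid\omega].$$

None of these bounds depends on $s$.

For each of the three families of nodes, $\sum\mu_u|\Phi_u(X^*)|$ is a value of $T$ in which one argument has been replaced by signs. By (7) and (10) it is at most $\varepsilon$. Thus the left side of (13) is at most

$$B\big[3\varepsilon+4\varepsilon(8\beta^2+10\beta^3)\big]\le45B\beta^3\varepsilon\le1.\qquad\square$$

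*Proof of Theorem 1.1.* In the satisfiable case, make each block constant according to the vector $X$ of Lemma 1.2. At this vertex $f\le\frac32-\frac B2<-2K-17$. This proves (i).

In the unsatisfiable case, (7) gives $-B\varepsilon\le f\le\frac32+B\varepsilon$ at the vertices, and hence on the cube. So $\operatorname{osc}f\le2$. Let

$$\ell(s)=c_0+\sum_{u,a}c_{u,a}s_{u,a}$$

be $K$-tight, so that $\Delta(\ell)\le2K$.

For each variable choose a sign $b$ with $bc_{u,a}=-|c_{u,a}|$. Let the vertex $s^{u,a}$ minimize $g$ subject to $s_{u,a}=b$, and put $g_{u,a}=g(s^{u,a})$. Then $\sum g_{u,a}\le2K$. Therefore $s^{u,a}\in S$ for all but at most $2K/\tau\le m/B$ variables. In particular, $S$ is nonempty.

Change the sign of coordinate $(u,a)$ of $s^{u,a}$. This raises $\ell$ by $2|c_{u,a}|$. By (11) it raises $f$ by at most $(2\mu_u/m)(2+B|\Phi_u(X(s^{u,a}))|)$. Since $g\ge0$ at the new vertex,

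$$|c_{u,a}|\le\frac{g_{u,a}}2+\frac{\mu_u}m\big(2+B|\Phi_u(X(s^{u,a}))|\big).$$

Sum over all variables. The terms containing $\Phi_u$ with $s^{u,a}\in S$ contribute at most 1 by Lemma 1.4. Each of the other terms containing $\Phi_u$ is at most $B/m$, so together they also contribute at most 1. Hence

$$\sum_{u,a}|c_{u,a}|\le K+6+1+1=K+8.$$

At a vertex of $S$ we have $\ell\ge-B\varepsilon-\tau\ge-1$. Therefore $\ell\ge-1-2(K+8)=-2K-17$ on the whole cube. □

Corollary 1.1(a), for arbitrary $K$, cannot be extended to degree two. The next result corrects Rikun's function $L_\xi$ by a diagonal shift, as in [3], and estimates the shift by Grothendieck's inequality, as in [1].

THEOREM 1.2. *An 8-tight underestimate of a multilinear function of degree at most two can be found in polynomial time.*

*Proof.* Write $f(s)=s^TAs+(\text{affine terms})$, where $A$ is symmetric with zero diagonal. We may assume $A\ne0$. For sign vectors $s,t$ put $p=(s+t)/2$ and $q=(s-t)/2$. Then

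$$|s^TAt|=\tfrac12\,|f(p)+f(-p)-f(q)-f(-q)|\le\operatorname{osc}f.$$

By semidefinite duality, the least trace of a diagonal matrix $D$ with $A+D\succeq0$ equals

$$\max\{\langle-A,Z\rangle\mid Z\succeq0,\ Z_{ii}=1\}.$$

By Grothendieck's inequality (see [1]), this is at most $1.8\max_{s,t}|s^TAt|$. It is also at least $\max|A_{ij}|$, so the program can be solved to any fixed relative accuracy in polynomial time. We obtain a rational feasible $D$ with $\operatorname{tr}D\le2\operatorname{osc}f$.

For any vertex $\xi$ put

$$\ell(s)=L_\xi(s)-2\sum_iD_{ii}(1-\xi_is_i).$$

At the vertices, $f-\ell=(s-\xi)^T(A+D)(s-\xi)\ge0$. This difference is 0 at $\xi$ and $4D_{ii}$ at the $i$-th neighbor of $\xi$. Hence $\Delta(\ell)\le4\operatorname{tr}D\le8\operatorname{osc}f$. □

REMARK 1.1. An underestimate with positive defect can be improved by adding a positive multiple of some $x_i$ or $1-x_i$. So Corollary 1.1 also applies to finding any underestimate that is not dominated by another one. By Lemma 1.1, it applies as well to finding a supporting hyperplane of the envelope at an interior point of one's own choice.

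## 2. Convex Envelope Formula for a Bilinear Function with No Easy Element

Take three blocks $x^1,x^2,x^3$ of $m$ variables each, with sums $Y_1,Y_2,Y_3$. With $\varphi$ as in (3), define

$$f_m(x)=2\varphi(x^1)+2\varphi(x^2)+2\varphi(x^3)-Y_1Y_2-Y_2Y_3-Y_3Y_1.\tag{15}$$

For $m=1$, complementing the second variable turns this into (2), up to affine terms. Put

$$d=(Y_1-Y_2,\ Y_2-Y_3,\ Y_3-Y_1).$$

Let $I_m$ be the set of integer vectors $k\in\{-m,\dots,m-1\}^3$ with $k_1+k_2+k_3\in\{-1,-2\}$. It has $6m^2$ members.

THEOREM 2.1. *The elements of $\operatorname{conv}f_m$ are exactly the $6m^2$ functions*

$$\ell_k(x)=\sum_{c=1}^3\Big(k_cd_c-\frac{k_c(k_c+1)}2-Y_c\Big),\qquad k\in I_m.\tag{16}$$

*Proof.* We exhibit the corresponding subdivision of the cube, in the manner of [19]. At the vertices $f_m=\frac12\sum d_c^2-\sum Y_c$. Since $\sum d_c=0$, at the vertices we have

$$f_m-\ell_k=g_k:=\frac12\sum_{c=1}^3(d_c-k_c)(d_c-k_c-1)\ge0.\tag{17}$$

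Thus $\ell_k$ is an underestimate. Let

$$P_k=\{x\in U^{3m}\mid k_c\le d_c\le k_c+1,\ c=1,2,3\}.$$

Each column of the matrix of the map $x\mapsto d$ has one entry $1$, one entry $-1$ and one entry $0$. This matrix is therefore totally unimodular, and $P_k$ has 0–1 vertices. They are zeros of $g_k$, so $\operatorname{conv}f_m=\ell_k$ on $P_k$.

The map $x\mapsto d$ takes the cube onto the hexagon $\{\sum d_c=0,\ |d_c|\le m\}$. The lines $d_c\in\mathbb Z$ cut this hexagon into triangles indexed by $I_m$, and the $P_k$ are their preimages. So the $P_k$ have nonempty interiors and cover the cube. Finally, the linear part of $\ell_k$ determines $k$ up to an integer multiple of $(1,1,1)$, so the functions (16) are distinct. □

Although these elements are explicit, they all share the same difficult restriction. From now on $m\ge2$ and $h=\lfloor m/2\rfloor$.

LEMMA 2.1. *For each $k\in I_m$ there are a vertex $\xi$ and disjoint sets $P,N$ of $h$ coordinates each, with $\xi$ constant on $P\cup N$, having the following property. If $a$ coordinates of $\xi$ in $P$ and $b$ coordinates in $N$ are complemented, then $g_k$ takes the value*

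$$G(a,b)=a^2-ab+b^2-a.\tag{18}$$

*Proof.* Complementing all variables replaces $k$ by $-k-(1,1,1)$ in (17). So we may assume that $\sum k_c=-1$. Regard $g_k$ as a function of $Y\in\mathbb Z^3$. It vanishes exactly when $d-k$ is one of the unit vectors $e_1,e_2,e_3$.

Increasing $Y_1$ by one takes $d-k$ from $e_3$ to $e_1$. Increasing $Y_2$ takes it from $e_1$ to $e_2$, and increasing $Y_3$ takes it from $e_2$ to $e_3$. Since $d$ determines $Y$ up to multiples of $(1,1,1)$, the zeros form one infinite staircase, along which the three coordinates increase in cyclic order.

The part of this staircase in $\{0,\dots,m\}^3$ consists of consecutive points. No coordinate is constant on it, because $P_k$ has full dimension. So it contains three consecutive steps. After a cyclic renumbering of the blocks, these pass through

$$Y^0,\qquad Y^1=Y^0+e_1,\qquad Y^2=Y^1+e_2,\qquad Y^3=Y^2+e_3.$$

Suppose first that two coordinates of $Y^0$ are at most $(m-1)/2$. They form one of the ordered pairs $(1,2)$, $(2,3)$, $(3,1)$. Choose $\xi$ with block sums $Y^0$, $Y^1$ or $Y^2$ respectively. The next two steps up the staircase are in these two blocks, in this order. In each of them $\xi$ has at least $(m-1)/2$ zeros, hence at least $h$. Choose $P$ among the zeros of the first block and $N$ among those of the second.

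Otherwise two coordinates of $Y^0$ exceed $(m-1)/2$. For the pairs $(3,2)$, $(2,1)$, $(1,3)$ choose $\xi$ with block sums $Y^3$, $Y^2$ or $Y^1$ respectively. The next two steps down the staircase are in these two blocks, in this order, and each block has at least $h$ ones. Choose $P$ and $N$ among these ones.

In both cases $g_k$ becomes a polynomial in $(a,b)$ with quadratic part $a^2-ab+b^2$. It vanishes at $(0,0)$, $(1,0)$ and $(1,1)$, so it equals (18). □

The reformulation-linearization technique [18] proves an inequality $\ell\le f$ by writing $f-\ell$, on the vertices, as a nonnegative combination of products of *bound factors* $x_i$ and $1-x_i$. Semidefinite hierarchies use sums of squares.

THEOREM 2.2. *Let $\ell$ be any element of $\operatorname{conv}f_m$.*

*(a) If $f_m-\ell$ agrees on the vertices with a nonnegative combination of products of at most $r$ bound factors, then $r>h$.*

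*(b) If $f_m-\ell$ agrees on the vertices with a sum of squares of polynomials of degree at most $r$, then $r\ge\sqrt h/48$.*

*Proof.* Restrict to the face given by Lemma 2.1, and complement its variables if necessary so that $\xi$ is the origin. We obtain a representation of the same kind for $G(a,b)$ on $\{0,1\}^{P\cup N}$, where $a=\sum_{i\in P}x_i$ and $b=\sum_{j\in N}x_j$. For $i\in P$ and $j\in N$, this function vanishes at $0$, $e_i$ and $e_i+e_j$, and equals 1 at $e_j$.

(a) Fix $j\in N$. Some product with a positive coefficient is positive at $e_j$. It must vanish at $0$ and at all the points $e_i+e_j$. These are $h+1$ different neighbors of $e_j$, so the product involves at least $h+1$ variables.

(b) As in [14], we reduce the question to an inequality for polynomials of one variable. Write $G=|Q|^2$ on the vertices, where $Q$ is a vector of multilinear polynomials of degree at most $r$. Put $c_j=Q(e_j)$, so that $|c_j|=1$. Since $Q$ vanishes at $0$, $e_i$ and $e_i+e_j$, the coefficient of $x_ix_j$ in $Q$ is $-c_j$.

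Let $x(p,q)$ be the point with coordinates $p$ on $P$ and $q$ on $N$. Define the polynomial

$$R(p,q)=\frac1h\sum_{j\in N}\big\langle c_j,\ \partial_jQ(x(p,q))\big\rangle.$$

Then $\partial_pR(0,0)=-h$.

Let $0\le p\le q\le1/2$ with $q>0$, and take a random vertex with independent coordinates and mean $x(p,q)$. The functions $(x_j-q)/\sqrt{q(1-q)}$, $j\in N$, are orthonormal. The corresponding coefficients of $Q$ are $\sqrt{q(1-q)}\,\partial_jQ(x(p,q))$. Bessel's inequality gives

$$q(1-q)\sum_{j\in N}|\partial_jQ(x(p,q))|^2\le\mathbb E\,G\le\mathbb E\,[a(a-1)+b^2]\le h^2p^2+h^2q^2+hq.$$

By the Cauchy–Schwarz inequality, $R(p,q)^2\le4hq+2$. Therefore

$$V(t)=\frac{R(t,t)-R(0,t)}t$$

is a polynomial of degree at most $r$ with $V(0)=-h$ and $|V(t)|\le2\sqrt{4ht+2}/t$ for $0<t\le1/2$. On the interval $[1/(8r^2),1/2]$ this gives

$$|V|\le16r\sqrt{h/2+2r^2}.$$

By Chebyshev's inequality, a polynomial of degree at most $r$ that is bounded by 1 on $[-1,1]$ is bounded by $(|z|+\sqrt{z^2-1})^r$ at any real $z$ outside this interval. For our interval and the point $t=0$, this factor is $\big(\frac{2r+1}{2r-1}\big)^r\le3$. Thus

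$$h\le48r\sqrt{h/2+2r^2}.$$

If $r<\sqrt h/48$, the right side is at most $48r\sqrt h<h$, a contradiction. □

REMARK 2.1. A product $J$ of bound factors satisfies $J=J^2$ on the vertices. So part (b) also covers certificates $\sum J_tq_t^2$ with $\deg J_t+\deg q_t\le r$, which combine the two techniques.

Our last result is not restricted to a hierarchy. A *linear relaxation* for $n$ variables is a polyhedron in variables $x_i$, $X_{ij}$ and any auxiliary variables which contains, for each $x\in\{0,1\}^n$, a point with this $x$ and with $X_{ij}=x_ix_j$. It *implies* an underestimate $\ell$ of a bilinear function $f$ if $f-\ell$, with each $x_ix_j$ replaced by $X_{ij}$, is nonnegative on it. The relaxation is fixed before $f$ is chosen.

We use the rectangle-covering method of [6] and the following fact, proved by Kaibel and Weltge [11, proof of Theorem 1]. Let $\mathcal R$ be a family of pairs $(A,B)$ of disjoint subsets of an $h$-element set. If $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in\mathcal R$, then $|\mathcal R|\le2^h$.

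THEOREM 2.3. *Let a linear relaxation for $4m$ variables be defined by $t$ inequalities and any number of equations, where*

$$t+1<\frac{(3/2)^{h}}{6m^2}.$$

*Then there is a copy of $f_m$, on some $3m$ of the variables in some order, for which the relaxation implies no element of the convex envelope.*

*Proof.* Regard $f_m$ as a function of $4m$ variables, of which $m$ are unused. Its elements are still given by (16). Suppose that the conclusion fails. Then there is $k\in I_m$ such that, for a uniformly random permutation $\pi$ of the coordinates, the inequality $(f_m-\ell_k)(\pi x)\ge0$ is implied with probability at least $1/(6m^2)$.

Take $\xi,P,N$ from Lemma 2.1, and give the unused variables the common value of $\xi$ on $P$. Fix one coordinate in $N$. For $B\subseteq P$, let $\zeta_B$ be the vertex obtained by complementing this coordinate and those in $B$. For $A\subseteq P$, let the permutation $\pi_A$ exchange the coordinates of $P\setminus A$ with distinct unused ones. By (18),

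$$g_k(\pi_A\zeta_B)=G(|A\cap B|,1)=(|A\cap B|-1)^2.\tag{19}$$

For each $A$ the permutation $\pi_A\pi$ is uniformly distributed. By averaging, there is a $\pi$ such that the family $\mathcal A$ of sets $A$ for which $(f_m-\ell_k)(\pi_A\pi x)\ge0$ is implied satisfies

$$\sum_{A\in\mathcal A}2^{h-|A|}\ge\frac{3^h}{6m^2}.\tag{20}$$

The left side counts the disjoint pairs $(A,B)$ with $A\in\mathcal A$.

For each $B$ choose a point of the relaxation with $x=\pi^{-1}\zeta_B$ and $X_{ij}=x_ix_j$. Let $u_1(B),\dots,u_t(B)\ge0$ be the slacks of the inequalities at this point, and put $u_0(B)=1$. By Farkas' lemma and (19), for each $A\in\mathcal A$ there are $\lambda_s(A)\ge0$ with

$$(|A\cap B|-1)^2=\sum_{s=0}^t\lambda_s(A)u_s(B)\qquad\text{for all }B\subseteq P.$$

Let $\mathcal R_s$ consist of the disjoint pairs with $A\in\mathcal A$ and $\lambda_s(A)u_s(B)>0$. If $(A,B),(A',B')\in\mathcal R_s$, then $\lambda_s(A)u_s(B')>0$, so $|A\cap B'|\ne1$. Hence $|\mathcal R_s|\le2^h$. These $t+1$ families cover all pairs counted in (20). Thus $(t+1)2^h\ge3^h/(6m^2)$, contrary to the assumption. □

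REMARK 2.2. Theorems 2.2 and 2.3 concern general methods of relaxation. For $f_m$ itself all elements are available from (16), so these theorems do not show that finding an element is NP-hard for bilinear functions. That question remains open. By Theorem 1.2, unless P = NP, a hardness proof would have to use more about elements than their being 8-tight.
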